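\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Hawking's Channel as the Best Guess of a Bounded Observer Outside a Haar Random Black Hole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Engelhardt proved that a bounded quantum learner cannot predict random unitary dynamics. They asked when its best guess must be a decohering channel, as in Hawking's calculation. We give an answer for observers who stay outside the horizon. One unitary, Haar random in each energy shell, acts $T$ times on a black hole and a small exterior register. The initial microstate is unknown, and every energy sector has dimension at least $d$. The observer starts with $\chi$ nats of classical or quantum information about the unitary, and then controls the exterior register adaptively with unlimited computation. For fixed register size and bounded Boltzmann factors, its advantage in telling this evolution from Hawking's thermal emission law is $O\big((T^8(\chi+1)/d^2)^{1/5}\big)$. For a black hole of fixed size and $T$ polylogarithmic in $d$, the threshold $\chi\approx d^2$ is optimal up to logarithms. Below it, the radiation soon after the Page time refutes any unitary model of that size which the observer can propose, while no test refutes Hawking's channel. For a black hole of fixed size and no prior information, Hawking's channel survives $o(d^{2/3})$ adaptive steps. If the observer only collects radiation and the exterior register is larger than an absolute constant, the survival time is $d$ up to a logarithm.
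\end{abstract}

\section{Introduction}

A recurring proposal in quantum gravity is that Hawking's non-unitary description of evaporation~\cite{Haw} is what remains of unitary dynamics once complex information is discarded~\cite{HH,KTP,AEHPV}. Yang and Engelhardt~\cite{YE} turned this proposal into a learning problem. Their learner queries an unknown unitary $U$, loses access to it, and then meets a single black hole in a random state. They showed that it cannot predict the evolution of that state when $U$ is Haar random or pseudorandom.

Their theorem says that a bounded observer gets the dynamics wrong. The proposal says more: the observer should arrive at \emph{Hawking's} dynamics and should have no way to see that it is wrong. This is the main question left open in~\cite{YE}. Under what conditions is the best guess a decohering channel?

Some condition beyond randomness of $U$ is needed. An observer who controls the whole input and output can evolve two copies of a pure state and verify purity with a SWAP test. We show that a horizon is a sufficient condition. We keep the two phases of~\cite{YE}, but in the second phase the observer touches only an exterior register, which we call the \emph{port}. It may throw anything into the black hole, store all the radiation coherently, and throw radiation back.

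The port has dimension $q$. The black hole has energy sectors of dimensions $d_E\ge d$. A single energy-conserving unitary $U$ acts on the black hole and the port at each of $T$ steps. We compare it with \emph{Hawking's channel} $\cH$. This channel measures the total energy $\alpha$ and emits a quantum of energy $\omega$ with probability proportional to $d_{\alpha-\omega}$, which is thermal emission with backreaction~\cite{PW}. The only thing $\cH$ remembers is the mass of the black hole.

The \emph{advantage} $\Adv$ of an observer is the difference between its acceptance probabilities in the two experiments. A parameter $\kappa$ bounds the ratio of the dimension of an energy shell to that of a sector it contains. It is a constant when $q$ and the Boltzmann factors are bounded. Section~\ref{sec:prelim} has the definitions.

\begin{theorem}[Hardness of Refuting Hawking's Channel]\label{thm:main}
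Let $U$ be Haar random in each energy shell, and let the black hole start in an unknown random state of one sector. Give the observer any classical or quantum advice with Holevo information at most $\chi$ about $U$. If it then interacts with the port for $T$ steps and has no other access to $U$, then
\[
\Adv\le C\left(\frac{q\kappa\,T^{8}(\chi+1)}{d^{2}}\right)^{1/5}.
\]
This remains true if the observer receives the remaining black hole at the end.
\end{theorem}

The training phase of~\cite{YE} is a special case. With $Q$ queries to $U,U^\dagger,U^*,U^{T}$, controlled or not, one has $\chi=O(Q\log N)$, where $N$ is the total dimension. Only the smallest sector enters the bound. So the theorem follows an evaporating black hole far past its Page time. If the initial entropy is $S_0$, and $q,\kappa,T,Q$ are polynomial in $S_0$, it applies until the remaining entropy is $O(\log S_0)$.

Section~\ref{sec:conseq} draws three consequences.
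\begin{enumerate}
\item \emph{No averaging is needed.} One typical $U$ fools, simultaneously, every circuit whose description and quantum advice have size $o(d^2/(q\kappa T^8))$.
\item \emph{The best guess must decohere.} For a black hole of fixed size, any unitary model of that size which the learner proposes is refuted by the radiation soon after the Page time. Hawking's channel is refuted by no test.
\item \emph{The threshold is $d^2=e^{2S}$.} For a black hole of fixed size and fixed $q$, $O(d^2\log\log d)$ bits of advice refute Hawking's channel in $O(\log d)$ steps.
\end{enumerate}

A black hole that is observed for long enough reveals its dynamics without any advice. Our other results ask how long this takes. They concern the \emph{stationary model}, in which $U$ is Haar random on $\C^d\otimes\C^q$ and $\cH$ replaces the port by the maximally mixed state.

\begin{theorem}[Beyond the Birthday Bound]\label{thm:adaptive}
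In the stationary model, let the observer make $Q$ forward queries to $U$, prepare the initial state of the black hole in any way it likes, and then interact adaptively with the port for $T$ steps. It has no advice and does not receive the black hole at the end. Then
\[
\Adv\le \sqrt{2T}\,(Q+T)/d .
\]
\end{theorem}

A \emph{passive} observer sends in half of a fresh maximally entangled pair at each step and measures only at the end. It therefore holds the Choi state of the process.

\begin{theorem}[Hawking's Channel Fails at the Heisenberg Time]\label{thm:passive}
There is an absolute constant $q_0$ such that the following holds in the stationary model with $q\ge q_0$ and a maximally mixed initial black hole. Every passive observer without queries or advice has
\[
\Adv\le C\sqrt{T(T+\log^3 d)}\,/\,d .
\]
For large $d$, one such observer has $\Adv\ge0.9$ with $T=O(d\log d)$.
\end{theorem}

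Thus a passive observer who knows $U$ detects unitarity at the Page time $\log_q d$. One who does not know $U$ must wait until a time of order $d$.

The model is a toy, with Haar random dynamics and no spacetime. We do not claim that the power $T^8$ is optimal. For adaptive observers without advice, we leave open the gap between $d^{2/3}$ and $d\log d$.

\paragraph{Organization.} Section~\ref{sec:overview} explains the proofs and Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:main}, \ref{sec:adaptive} and~\ref{sec:passive} prove the three theorems in order. Appendix~\ref{app} contains a random matrix estimate used only for Theorem~\ref{thm:passive}.

\subsection{Relation to Prior Work}

\paragraph{Markovian behaviour of closed systems.} Figueroa-Romero, Modi and Pollock~\cite{FMP} showed that repeated Haar random interactions give a nearly Markovian Choi state when $d\gg q^{2T+1}$. This is the regime before the Page time. After it, the Choi state of every fixed $U$ is far from maximally mixed, so any result must limit what the observer knows about $U$.

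\paragraph{Pseudorandom radiation.} Kim, Tang and Preskill~\cite{KTP} took the pseudorandomness of radiation as a hypothesis. Cochran and Mantri~\cite{CM} recently proved a version of it in the Haar random oracle model. Waddell and Xu~\cite{WX} proved a related bound for python's lunch decoding. These two papers treat a state made by one application of $U$, and algorithms chosen independently of $U$. They allow queries after the challenge, which we do not. We treat repeated use of the same $U$, adaptive inputs, and arbitrary advice about $U$, and we reach the threshold $d^2$.

Path recording~\cite{MH} is the usual tool for adaptive Haar queries. Its error is of birthday type, and it does not cover advice. Security against quantum advice has been developed for random functions and permutations~\cite{CGLQ,HJL}. We know of no earlier bound of the form of Theorem~\ref{thm:main}.

\paragraph{Techniques.} We use entropy dissipation under the heat flow~\cite{BGL} and Schwinger--Dyson identities for Haar unitaries, as in~\cite{Has}. Section~\ref{sec:adaptive} uses the classical comparison of the Haar and Fischer inner products~\cite{FK}. Its operators are close relatives of those in exact compressed oracles~\cite{GY}. Appendix~\ref{app} follows Pisier's Gaussian comparison argument~\cite{Pis}. The main new ingredient is Lemma~\ref{lem:return}.

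\section{Technical Overview}\label{sec:overview}

\paragraph{From information to smoothness.} Advice is a function from unitaries to states. Running the heat flow on the group for a time of order $1/T^2$ hardly changes a $T$-step experiment. It does turn a bound on information into a bound on derivatives. We may then assume that the purified advice is band-limited, with bandwidth about $T\sqrt\chi$.

\paragraph{Replacing one step.} We replace $U$ by $\cH$ one step at a time, starting with the first. The black hole entering the step being replaced is then exactly maximally mixed in each sector. Integration by parts on the group writes the change as a sum of two kinds of terms. Those in which a derivative hits the advice have size $(\text{bandwidth})/d$. Those in which it hits a later copy of $U$ measure the amplitude for the black hole to return to an earlier microstate.

\paragraph{The black hole does not return.} No pointwise bound on this amplitude exists, since an observer who knows $U$ can steer the black hole. We use instead that the black hole only runs forward. Multiply $U$ on the right by a phase on one microstate $\psi$. The return amplitude of $\psi$ then has only positive frequencies in that phase, so it is a derivative. Averaging over $\psi$ expresses the return amplitude as the divergence of a vector field of size about $T/d$. Band-limited advice cannot correlate with such a divergence.

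\paragraph{Long times.} For Theorems~\ref{thm:adaptive} and~\ref{thm:passive} we add relative entropies instead of trace distances. After $t$ forward uses of $U$, the bias of the next output is an operator of norm about $t/N$, and these biases add in quadrature. For passive observers, an exact identity reduces their sum to traces of the transfer matrix. The matching attack interchanges two long stretches of radiation. Each interchange has expectation $d^{-2}$, and there are enough of them to detect once $T\gtrsim d\log d$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are natural unless a base is shown, and $C,c$ denote positive absolute constants. All registers are finite-dimensional. We write $\E$ for the Haar average over $U$. For vector-valued functions of $U$ we put $\langle\phi,\phi'\rangle=\E\langle\phi(U)|\phi'(U)\rangle$, with norm $\|\phi\|$. Operator norms are written $\|\cdot\|$ and Frobenius norms $\|\cdot\|_F$.

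\subsection{The Black Hole and the Observer}

The black hole is $M=\bigoplus_E M_E$, with $\dim M_E=d_E\ge d$ and projectors $1_E$. The port is $P=\C^q$, with basis $\ket p$ and energies $\omega_p$. The shell of total energy $\alpha$ is $\bigoplus_{E+\omega_p=\alpha}M_E\otimes\ket p$. It has projector $1_\alpha$ and dimension $N_\alpha$. Put
\[
N=\dim(M\otimes P),\qquad \kappa=\max_{E,p}N_{E+\omega_p}/d_E,\qquad G=\prod_\alpha \mathrm U(N_\alpha).
\]
The dynamics is one element $U\in G$. The stationary model has one sector and all $\omega_p=0$. There $N=dq$ and $\kappa=q$.

We use two twirls, which act trivially on any other register:
\[
\cH(Z)=\sum_\alpha 1_\alpha\otimes\frac{\tr_\alpha (1_\alpha Z1_\alpha)}{N_\alpha},\qquad
\cM(Z)=\sum_E 1_E\otimes\frac{\tr_{M_E}(1_EZ1_E)}{d_E}.
\]
Hawking's channel $\cH$ is the twirl over $G$. The map $\cM$ is the twirl over the subgroup $\prod_E\mathrm U(M_E)\otimes I_P$. Hence $\cM\cH=\cH\cM=\cH$.

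\begin{definition}[Observer]
An observer has a laboratory $A$, which contains an advice register $B$ and ancillas. It is specified by unitaries $O_0,\dots,O_T$ on $PA$ and a final effect $0\le Y\le I$. The real experiment applies $O_TU\cdots O_1UO_0$ and measures $Y$. Hawking's experiment applies $\cH$ in place of each $U$. Acceptance in the two experiments is described by effects $a(U)$ and $a_{\cH}$ on $B$.
\end{definition}

In Section~\ref{sec:main}, $Y$ may also act on $M$, and the black hole starts in a state $1_E/d_E$. This is the same as one copy of an unknown Haar random state in $M_E$.

\begin{definition}[Advice]
Advice is a measurable function $\rho$ from $G$ to positive operators on $B$ with $\E\tr\rho=1$. With $\bar\rho=\E\rho$, set
\[
\chi(\rho)=\E\tr\rho\,(\log\rho-\log\bar\rho),\qquad \Adv=\big|\E\tr\rho(U)\,(a(U)-a_\cH)\big| .
\]
\end{definition}

If $\tr\rho(U)=1$ for all $U$, then $\chi$ is the Holevo information. In general, $\tr\rho(U)$ is a prior density for $U$, and $\chi$ also includes its relative entropy with respect to Haar measure. We prove Theorem~\ref{thm:main} in this generality.

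After $Q$ queries of any of the types listed above, the purified state of a learner is a polynomial of degree at most $Q$ in the entries of $U$ and $\bar U$. It lies in a fixed subspace of dimension at most $(2N^2+1)^Q$. So $\chi\le Q\log(2N^2+1)$, however large the workspace is.

\subsection{Calculus on the Group}

Give the Lie algebra of $G$ the inner product $\langle X,X'\rangle=\sum_\alpha N_\alpha\tr(X_\alpha^\dagger X'_\alpha)$. Let $\{X_a\}$ be an orthonormal basis of anti-Hermitian matrices. Define
\[
\partial_Xf(U)=\tfrac{d}{d\epsilon}f(Ue^{\epsilon X})\big|_{\epsilon=0},\qquad \partial_a=\partial_{X_a},\qquad \cL=-\sum_a\partial_a^2 .
\]
Haar invariance gives $\E\,\partial_af=0$. Sesquilinear sums over $a$ may be evaluated in any orthonormal basis of the complexified algebra, such as the matrix units of each shell divided by $\sqrt{N_\alpha}$. This gives
\begin{equation}\label{eq:fierz}
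\sum_aX_aZX_a=-\cH(Z),\qquad \sum_aX_a^\dagger X_a=I .
\end{equation}

A function $\phi$ has \emph{bandwidth} at most $b$ if it lies in the spectral subspace $\cL\le b^2$. In that case $\sum_a\|\partial_a\phi\|^2\le b^2\|\phi\|^2$.

Multiplication by an entry of $U$ increases the bandwidth by at most $1$. To see this, note that $\phi$ is a combination of matrix coefficients of representations $\pi$ with Casimir at most $b^2$. On the tensor product of $\pi$ with the defining representation, the triangle inequality and~\eqref{eq:fierz} give
\[
\Big(\sum_a\|(\pi(X_a)\otimes I+I\otimes X_a)x\|^2\Big)^{1/2}\le(b+1)\|x\| .
\]

\section{Hardness of Refuting Hawking's Channel}\label{sec:main}

We prove three lemmas, which correspond to the first three paragraphs of Section~\ref{sec:overview}, and then combine them.

\begin{lemma}[Smoothing the Advice]\label{lem:smooth}
Let $\chi(\rho)\le\chi$ and $0<\eta\le1$, and put $b=T\sqrt{\chi+1}\,\eta^{-3/2}$. There is a function $\phi:G\to B\otimes B'$, with $\|\phi\|\le1$ and bandwidth at most $b$, such that
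\[
\Adv\le\big|\langle\phi,(a-a_\cH)\phi\rangle\big|+5\eta .
\]
\end{lemma}

\begin{proof}
Restrict $B$ to the support of $\bar\rho$ and let $\rho_\tau=e^{-\tau\cL}\rho$. The heat kernel is smooth and strictly positive. So for $\tau>0$ the function $\rho_\tau$ is smooth and positive definite, with mean $\bar\rho$.

The operator $a(U)$ is a compression of a product containing $2T$ factors $U$ or $U^\dagger$. By~\eqref{eq:fierz}, each of the $(2T)^2$ terms of $\cL a$ has norm at most $1$. Therefore
\begin{equation}\label{eq:heat}
|\E\tr(\rho-\rho_\tau)(a-a_\cH)|=|\E\tr\rho\,(a-e^{-\tau\cL}a)|\le4\tau T^2 .
\end{equation}

Differentiating and integrating by parts gives
\[
-\frac{d}{d\tau}\chi(\rho_\tau)=\mathcal I(\tau):=\sum_a\E\tr(\partial_a\rho_\tau\,\partial_a\log\rho_\tau).
\]
Positivity and convexity of relative entropy give $0\le\chi(\rho_\tau)\le\chi$. So there is a $\tau\in(0,\eta/T^2]$ with $\mathcal I(\tau)\le\chi T^2/\eta$.

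For this $\tau$, regard $\phi_0=\sqrt{\rho_\tau}$ as a vector in $B\otimes B'$. It has $\|\phi_0\|=1$. Work in an eigenbasis of $\rho_\tau(U)$, with eigenvalues $p_j$. The entry $|(\partial_a\rho_\tau)_{jk}|^2$ has weight $(\sqrt{p_j}+\sqrt{p_k})^{-2}$ in $\|\partial_a\phi_0\|^2$, and weight $(\log p_j-\log p_k)/(p_j-p_k)$ in $\mathcal I$. The logarithmic mean of $p_j,p_k$ is at most $(\sqrt{p_j}+\sqrt{p_k})^2/4$. Hence $\langle\phi_0,\cL\phi_0\rangle\le\mathcal I(\tau)/4$.

Let $\phi$ be the projection of $\phi_0$ onto $\cL\le b^2$. Then $\|\phi-\phi_0\|^2\le\chi T^2/(4\eta b^2)\le\eta^2/4$. Since $\|a-a_\cH\|\le1$, replacing $\phi_0$ by $\phi$ costs at most $\eta$. By~\eqref{eq:heat}, replacing $\rho$ by $\rho_\tau$ costs at most $4\eta$.
\end{proof}

\begin{lemma}[The Black Hole Does Not Return]\label{lem:return}
Let $K(U)=O_rU\cdots O_1U$, where $r\ge1$ and the $O_s$ are fixed unitaries on $PA$. Let $\xi$ take values in $MPA$ tensored with any other register, and let it have bandwidth at most $b$. Then
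\[
\|\cM(K)\,\xi\|\le C\sqrt{q\kappa}\;\frac{r(b+r)}{d}\,\|\xi\| .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\cM(K)=\sum_E1_E\otimes\Lambda_E$. We will find smooth operator-valued functions $V_a$ and $R$ such that, for every $U$,
\begin{equation}\label{eq:stein}
\Lambda=\sum_a\partial_aV_a+R,\qquad \|R\|\le\frac{\pi r}{2d},\qquad
\Big\|\sum_aV_a^\dagger V_a\Big\|,\ \Big\|\sum_aV_aV_a^\dagger\Big\|\le v^2,
\end{equation}
where $v=C\sqrt{q\kappa}\,r/d$.

This suffices. The entries of $\Lambda$ are polynomials of degree $r$ in the entries of $U$, so $\Lambda\xi$ has bandwidth at most $b+r$. Integration by parts and Cauchy--Schwarz give
\begin{align*}
\|\Lambda\xi\|^2&=-\sum_a\langle\partial_a(\Lambda\xi),V_a\xi\rangle-\sum_a\langle\Lambda\xi,V_a\partial_a\xi\rangle+\langle\Lambda\xi,R\xi\rangle\\
&\le\Big((b+r)v+bv+\frac{\pi r}{2d}\Big)\|\Lambda\xi\|\,\|\xi\| .
\end{align*}
We construct $V_a$ and $R$ for each $\Lambda_E$ and take the direct sum. So fix $E$, and let $\psi$ be a uniformly random unit vector in $M_E$.

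\paragraph{Step 1: the return amplitude is a derivative.}
Put $\Pi_\psi=\ket\psi\bra\psi\otimes I_P$. It preserves every shell, so $i\Pi_\psi$ lies in the Lie algebra of $G$. Let $g_\psi(U)=\bra\psi K(U)\ket\psi$, an operator on $PA$. Then $\Lambda_E=\E_\psi g_\psi$.

The function $g_\psi(Ue^{i\theta\Pi_\psi})$ is a polynomial in $e^{i\theta}$. It has no constant term, because the rightmost factor $e^{i\theta\Pi_\psi}$ acts on $\ket\psi$ as $e^{i\theta}$. Define
\[
h_\psi(U)=\frac1{2\pi}\int_0^{2\pi}(\theta-\pi)\,g_\psi(Ue^{i\theta\Pi_\psi})\,d\theta .
\]
Then $\|h_\psi\|\le\pi/2$, and integration by parts in $\theta$ gives $\partial_{i\Pi_\psi}h_\psi=g_\psi$.

Expand $i\Pi_\psi=i1_E/d_E+\sum_ay_a(\psi)X_a$. The $y_a$ are real and have mean zero. Averaging over $\psi$ gives the identity in~\eqref{eq:stein}, with
\[
V_a=\E_\psi\,y_ah_\psi,\qquad R=d_E^{-1}\,\E_\psi\,\partial_{i1_E}h_\psi .
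\]
The product rule gives $\|R\|\le\pi r/(2d)$.

\paragraph{Step 2: the coefficients $y_a$ are small.}
We use the standard bound
\begin{equation}\label{eq:var}
\E_\psi\big|\bra\psi H\ket\psi-\tr H/d_E\big|^2\le\|H\|_F^2/d_E^2 .
\end{equation}
Let $X=\sum_ac_aX_a$ be a unit vector, and let $X_{E,p}$ be its diagonal block on $M_E\otimes\ket p$. Then $\sum_ac_ay_a=\bra\psi H\ket\psi-\tr H/d_E$, where $H=i\sum_pN_{E+\omega_p}X_{E,p}^\dagger$. By Cauchy--Schwarz,
\[
\|H\|_F^2\le\Big(\sum_pN_{E+\omega_p}\Big)\Big(\sum_pN_{E+\omega_p}\|X_{E,p}\|_F^2\Big)\le q\kappa d_E .
\]
So the covariance matrix of the $y_a$ has norm at most $q\kappa/d$. Consequently, for any vector-valued $f$ and any constant vector $f_0$,
\begin{equation}\label{eq:bessel}
\sum_a\|\E_\psi\,y_af(\psi)\|^2\le\frac{q\kappa}{d}\,\E_\psi\|f(\psi)-f_0\|^2 .
\end{equation}

\paragraph{Step 3: $h_\psi$ hardly depends on $\psi$.}
Fix $U$ and a unit vector $x\in PA$. Let $K_\psi$ be a product of unitaries independent of $\psi$ and of $r$ factors $I+z\Pi_\psi$ with $|1+z|=1$. We claim that $\bra\psi K_\psi\ket\psi x$ is within $(2r+1)/\sqrt d$ of a constant vector in $L^2(d\psi)$.

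Consider the subspace of $L^2(d\psi;MPA)$ formed by the linear functions $\psi\mapsto L\psi$. For such a function put $\ell(L)=\E_\psi\bra\psi L\ket\psi\in PA$. The map $\mathcal Q$ that sends $L$ to the function $\psi\mapsto\psi\otimes\ell(L)$ is an orthogonal projection on this subspace. If $L$ has unit norm, then $\|L\|_F^2=d_E$. Applying~\eqref{eq:var} to each coordinate gives
\begin{equation}\label{eq:mf}
\E_\psi\|\bra\psi L\ket\psi-\ell(L)\|^2\le1/d .
\end{equation}
So applying $I+z\Pi_\psi$ to $L\psi$ differs by at most $2/\sqrt d$ from applying the unitary $I+z\mathcal Q$ to $L$.

Start from the linear function $\psi\mapsto\psi\otimes x$ and make these $r$ replacements in order. It follows that $K_\psi(\psi\otimes x)$ is within $2r/\sqrt d$ of a linear function of unit norm. One more use of~\eqref{eq:mf} proves the claim.

The claim applies to $K(Ue^{i\theta\Pi_\psi})$ and to its adjoint. After integrating over $\theta$, both $h_\psi x$ and $h_\psi^\dagger x$ are within $Cr/\sqrt d$ of constant vectors. Now~\eqref{eq:bessel} bounds $\sum_a\|V_ax\|^2$ and $\sum_a\|V_a^\dagger x\|^2$ by $Cq\kappa r^2/d^2$. This proves~\eqref{eq:stein}.
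\end{proof}

Let $a_j(U)$ be the acceptance effect when the first $j$ steps use $\cH$ and the others use $U$. Thus $a_0=a$ and $a_T=a_\cH$.

\begin{lemma}[Replacing One Step]\label{lem:step}
If $\|\phi\|\le1$ and $\phi$ has bandwidth at most $b$, then for $1\le j\le T$,
\[
|\langle\phi,(a_{j-1}-a_j)\phi\rangle|\le C\sqrt{q\kappa}\;T^2(b+T)/d .
\]
\end{lemma}

\begin{proof}
Everything before step $j$ is a channel from $B$ to $MPA$ that does not depend on $U$. Let $\iota$ be a Stinespring isometry for it, and put $\xi=\iota\phi$. Then $\|\xi\|\le1$ and $\xi$ has bandwidth at most $b$.

The output of this channel is invariant under $\cM$. This holds because the initial state is invariant, $\cM\cH=\cH$, and the observer's gates do not act on $M$. So for every operator $Z$ on $MPA$,
\begin{equation}\label{eq:mixed}
\iota^\dagger Z\iota=\iota^\dagger\cM(Z)\iota .
\end{equation}

Let $K=O_TU\cdots O_jU$ and $\cY=K^\dagger YK$. Since $U\in G$, we have $\cH(U^\dagger ZU)=\cH(Z)$. Therefore $a_{j-1}-a_j=\iota^\dagger(\cY-\cH(\cY))\iota$.

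For $0\le s\le T-j$, let $K_s$ be the product of the first $s$ steps of $K$, with $K_0=I$. Let $\cY_s=K_s\cY K_s^\dagger$. Then $\partial_a\cY=\sum_sK_s^\dagger[\cY_s,X_a]K_s$, and~\eqref{eq:fierz} gives
\begin{equation}\label{eq:sd}
\sum_aX_a\,\partial_a\cY=\cY-\cH(\cY)+\sum_{s\ge1}\Big(\cH(K_s)^\dagger\cY_sK_s-\cH(K_s^\dagger\cY_s)K_s\Big).
\end{equation}
We combine this with the identity $\sum_a\E\,\partial_a\bra\xi X_a\cY\ket\xi=0$. By~\eqref{eq:mixed}, with $Z_a=\cM(X_a\cY)$, that identity reads
\begin{equation}\label{eq:ward}
\sum_a\langle\xi,X_a(\partial_a\cY)\xi\rangle=-\sum_a\big(\langle\partial_a\xi,Z_a\xi\rangle+\langle\xi,Z_a\partial_a\xi\rangle\big).
\end{equation}

\paragraph{Derivatives of the advice.}
We estimate $\sum Z_a^\dagger Z_a$ and $\sum Z_aZ_a^\dagger$ in the basis of matrix units. On the sector $E$, the nonzero operators are
\[
\frac{\ket p\bra u\cY\ket i}{d_E\sqrt{N_\alpha}} .
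\]
Here $i$ runs over a basis of $M_E$, $\alpha=E+\omega_p$, and $u$ runs over a basis of the shell $\alpha$. We have $\|\cY\|\le1$. Summing first over $u$ gives $\sum_aZ_a^\dagger Z_a\le\sum_p(d_EN_{E+\omega_p})^{-1}\le q/d^2$. Summing first over $i$ gives $\sum_aZ_aZ_a^\dagger\le1/d^2$. So the right side of~\eqref{eq:ward} has absolute value at most $2\sqrt q\,b/d$.

\paragraph{Later copies of $U$.}
Fix $s\ge1$. The operator $\cH(K_s^\dagger\cY_s)$ is a contraction and commutes with the group that defines $\cM$. By~\eqref{eq:mixed},
\[
|\langle\xi,\cH(K_s^\dagger\cY_s)K_s\xi\rangle|=|\langle\xi,\cH(K_s^\dagger\cY_s)\cM(K_s)\xi\rangle|\le\|\cM(K_s)\xi\| .
\]
Also, $\cH(K_s)$ is the average of $g\,\cM(K_s)g^\dagger$ over $g\in G$. Hence
\[
|\langle\xi,\cH(K_s)^\dagger\cY_sK_s\xi\rangle|\le\|\cH(K_s)\xi\|\le\sup_g\|\cM(K_s)\,g^\dagger\xi\| .
\]
For fixed $g$, the function $g^\dagger\xi$ has bandwidth at most $b$. So Lemma~\ref{lem:return} bounds both terms by $C\sqrt{q\kappa}\,T(b+T)/d$. There are fewer than $T$ values of $s$. Substituting these estimates in~\eqref{eq:sd} and~\eqref{eq:ward} proves the lemma.
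\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $x=q\kappa T^8(\chi+1)/d^2$. We may assume $x\le1$. Take $\phi$ and $b$ from Lemma~\ref{lem:smooth}, and note that $b\ge T$. Summing Lemma~\ref{lem:step} over $j$ gives
\[
\Adv\le5\eta+C\sqrt{q\kappa}\,T^3b/d=5\eta+C\sqrt x\,\eta^{-3/2}.
\]
Choose $\eta=x^{1/5}$. \qed

\subsection{Consequences}\label{sec:conseq}

Write $\delta(\chi)$ for the bound in Theorem~\ref{thm:main}.

\begin{corollary}[A Single Unitary]
Fix at most $2^s$ observers, each using $T$ steps and an advice register of $s$ qubits. For all but a fraction $2^{-s}$ of $U\in G$, every one of them satisfies $\|a(U)-a_\cH\|\le\delta(3s+1)$.
\end{corollary}

The operator norm covers all advice states, including those that depend on $U$. The number of circuits with $g\ge T$ gates from a finite set is $2^{O(g\log g)}$. So the corollary applies to all of them at once, with $s=O(g\log g)$.

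\begin{proof}
Suppose not. Then there are one observer and one sign such that $\pm(a(U)-a_\cH)$ has an eigenvalue above $\delta(3s+1)$ on a set of measure $\mu\ge2^{-2s-1}$. On that set, let $\rho(U)$ be $1/\mu$ times the maximally mixed state on the span of the corresponding eigenvectors. Elsewhere let $\rho(U)=0$. Then $\chi(\rho)\le\log(1/\mu)+s\log2\le3s+1$ and $\Adv>\delta(3s+1)$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Unitary Guesses Are Refuted]
In the stationary model, let a learner with advice $\chi$ output a classical description of a unitary model whose black hole has dimension $d'$. The model may be time-dependent and may have any initial state. The true $T$-step Choi state passes the projection onto the support of the predicted one with probability at most
\[
d'^2/q^{2T}+\delta(\chi).
\]
In contrast, any test by this learner that rejects Hawking's process with probability $\epsilon$ rejects the true process with probability at most $\epsilon+\delta(\chi)$.
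\end{corollary}

\begin{proof}
The predicted Choi state is purified by the final black hole and a reference for the initial one. So its rank is at most $d'^2$. Hawking's Choi state is maximally mixed in dimension $q^{2T}$ and is independent of the advice. It therefore passes with probability at most $d'^2/q^{2T}$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}[The Threshold Is $d^2$]
In the stationary model, let $T=\lceil\log_qd\rceil+2$. A passive observer with $O(q^2d^2\log T)$ bits of classical advice has $\Adv\ge0.9$.
\end{proposition}

\begin{proof}
The advice names a point $\widehat U$ with $\|\widehat U-U\|\le1/(10T)$, from a net of size at most $(1+20T)^{2N^2}$. The observer projects onto the support of the Choi state of $\widehat U$. The purified states for $U$ and $\widehat U$ differ by at most $0.1$, so the real process passes with probability at least $0.99$. Hawking's process passes with probability at most $d^2/q^{2T}\le1/16$.
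\end{proof}

\paragraph{Remark.} In the stationary model with fixed $q$, consider a polynomial-time observer whose knowledge of $U$ comes from forward queries. Both experiments are then efficient oracle algorithms. So the advantage stays negligible in $\log d$ if $U$ is a pseudorandom unitary~\cite{JLS}, which is the other setting of~\cite{YE}.

\section{Hardness Beyond the Birthday Bound}\label{sec:adaptive}

From now on we work in the stationary model, with $G=\mathrm U(N)$. Let $\cP_t\subset L^2(G)$ be the space of homogeneous polynomials of degree $t$ in the entries $z_{ab}$ of $U$. For a unitary $W$ on $\C^N$, let $\beta_W$ be the compression to $\cP_t\otimes\C^N$ of multiplication by $U^\dagger WU$.

The space $\cP_t$ also carries the Fischer inner product, in which $\partial_{ab}=\partial/\partial z_{ab}$ is the adjoint of multiplication by $z_{ab}$. Define $\hat z:\cP_t\otimes\C^N\to\cP_{t+1}\otimes\C^N$ by $(\hat zf)_a=\sum_bz_{ab}f_b$, and let $\hat z^\dagger$ be its Fischer adjoint.

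Under $G\times G$, the space $\cP_t$ is the multiplicity-free sum of the representations $S_\lambda\otimes S_\lambda$ over partitions $\lambda$ of $t$. Both inner products are invariant. So there is a unitary $\Omega$ from the Haar structure to the Fischer structure that is a positive scalar on each summand.

\begin{lemma}[The Bias of the Next Output]\label{lem:bias}
Let $t<N$. Then $\hat z^\dagger\hat z\ge N-t$, and multiplication by $U$ corresponds under $\Omega$ to $\hat z(\hat z^\dagger\hat z)^{-1/2}$. If $\tr W=0$, then $\|\beta_W\|\le t/(N-t)$.
\end{lemma}

\begin{proof}
The commutation relations give $\hat z^\dagger W\hat z=\tr W+J_W$, where
\[
(J_Wf)_{b'}=\sum_{a,a',b}W_{a'a}\,z_{ab}\,\partial_{a'b'}f_b .
\]
Identify $\cP_t$ with the symmetric tensors of degree $t$ over $\C^N\otimes\C^N$. Then $J_W$ is a sum of $t$ unitaries. Each one applies $W^T$ to the row index of one factor and swaps its column index with the external $\C^N$. So $\|J_W\|\le t$. Taking $W=I$ gives $\hat z^\dagger\hat z\ge N-t$.

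Let the right copy of $G$ act also on $\C^N$ in the domain of $\hat z$, and the left copy act also on $\C^N$ in its target. Then $\hat z$ is equivariant. By Pieri's rule, its domain is the multiplicity-free sum of the $S_\lambda\otimes S_\mu$, where $\mu$ is $\lambda$ with one box added. The summand $(\lambda,\mu)$ is mapped into the $\mu$ part of $\cP_{t+1}$, tensored with $\C^N$.

On each summand, therefore, $\Omega\hat z\Omega^{-1}$ is a positive multiple of $\hat z$, and $\hat z^\dagger\hat z$ is a scalar. Multiplication by $U$ is an isometry for the Haar inner product. This forces $\Omega\hat z\Omega^{-1}=\hat z(\hat z^\dagger\hat z)^{-1/2}$. For traceless $W$, it follows that $\beta_W$ corresponds to $(\hat z^\dagger\hat z)^{-1/2}J_W(\hat z^\dagger\hat z)^{-1/2}$.
\end{proof}

Below, $W$ runs over the $q^2$ Weyl operators of the port. They are orthogonal unitaries, and all but $I$ are traceless.

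\begin{lemma}[Adding the Biases]\label{lem:chain}
In the setting of Theorem~\ref{thm:adaptive}, let $\Psi_j(U)\in MPA$ be the purified real state just before step $j$. It is a homogeneous polynomial of degree $Q+j-1$. Then
\[
2\,\Adv^2\le\sum_{j=1}^T\sum_{W\ne I}\|\beta_W\Psi_j\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\varrho_{PA}$ and $\sigma_{PA}=I/q\otimes\sigma_A$ be the Haar-averaged states after step $j$ in the real experiment and in Hawking's. Their relative entropy satisfies
\[
D(\varrho_{PA}\|\sigma_{PA})=D(\varrho_{PA}\|I/q\otimes\varrho_A)+D(\varrho_A\|\sigma_A).
\]
The step does not touch $A$. By data processing, the last term is at most the relative entropy after step $j-1$. Before the first step the two states agree. By Pinsker's inequality, it suffices to bound the first term on the right by $\sum_{W\ne I}\|\beta_W\Psi_j\|^2$.

Write $\varrho_{PA}=q^{-1}\sum_WW^\dagger\otimes\varrho_W$, where $\varrho_W=\tr_P(W\varrho_{PA})$. Let $t=Q+j-1$. View $\Psi_j$ and $\beta_W\Psi_j$ as matrices $\Psi$ and $\Xi_W$, with rows indexed by $A$ and columns by $\cP_t\otimes\C^N$. Then $\varrho_A=\Psi\Psi^\dagger$ and $\varrho_W=\Xi_W\Psi^\dagger$. Since $\Psi^\dagger(\Psi\Psi^\dagger)^{-1}\Psi$ is a projector,
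\[
\tr\big[\varrho_{PA}^2(I/q\otimes\varrho_A)^{-1}\big]=\sum_W\tr(\varrho_W\varrho_A^{-1}\varrho_W^\dagger)\le1+\sum_{W\ne I}\|\beta_W\Psi_j\|^2 .
\]
Inverses are taken on supports. The relative entropy is at most the logarithm of the left side, which is the Petz--R\'enyi divergence of order $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

The bound is trivial unless $Q+T\le N/2$. In that case Lemma~\ref{lem:bias} gives $\|\beta_W\Psi_j\|\le2(Q+T)/N$ for $W\ne I$. Lemma~\ref{lem:chain} then gives
\[
2\,\Adv^2\le4Tq^2(Q+T)^2/N^2=4T(Q+T)^2/d^2 . \qed
\]

\section{Refuting Hawking's Channel at the Heisenberg Time}\label{sec:passive}

Write $U_{oi}$ for the $d\times d$ blocks of $U$. For a word $w$ of $\ell$ pairs $(o,i)$, write $U_w$ for the product of the corresponding blocks. The transfer matrix is
\[
\cT(X)=q^{-1}\sum_{o,i}U_{oi}XU_{oi}^\dagger .
\]
It is unital and trace preserving. Let $\cT^\circ$ be its restriction to traceless matrices, with the norm induced by $\|\cdot\|_F$. The following is proved in Appendix~\ref{app}.

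\begin{lemma}\label{lem:gap}
If $q\ge q_0$, then $\|\cT^\circ\|\le1/2$ except with probability $e^{-cN}$.
\end{lemma}

\begin{lemma}\label{lem:traces}
If $q\ge q_0$, then $\sum_{\ell=1}^t\E\tr\cT^\ell\le C(t+\log^3d)$.
\end{lemma}

\begin{proof}
We have $\tr\cT^\ell=q^{-\ell}\sum_w|\tr U_w|^2\le d^2$. For $\ell\ge2\log_2d$, Lemma~\ref{lem:gap} gives $\E\tr\cT^\ell\le2+d^2e^{-cN}\le C$.

For smaller $\ell$ we use that $\cL$ has spectral gap $1$. Indeed, its eigenvalues are $N^{-1}\big(\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\big)$, for nonincreasing integer sequences $\lambda$. The function $\tr U_w$ has mean zero. Its gradient in the entries of $U$ is a sum of $\ell$ terms. The $j$th term has the Frobenius norm of $U_{w(j)}$, the cyclic product of the other $\ell-1$ blocks. So
\[
\E|\tr U_w|^2\le\frac{\ell}{N}\sum_j\E\|U_{w(j)}\|_F^2 .
\]
The sum of $\|U_{w'}\|_F^2$ over all words $w'$ of length $\ell-1$ is $q^{\ell-1}d$. Hence $\E\tr\cT^\ell\le\ell^2$, and the lemma follows.
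\end{proof}

\subsection{Proof of Theorem~\ref{thm:passive}}

\paragraph{The bound on the advantage.}
Assume $T\le N/2$, since otherwise there is nothing to prove. Give the observer a purification of the initial black hole, which can only help it. Let $\Psi=\Psi_{t+1}$, which has degree $t$, and let $\Phi=U\Psi$.

The entries $(\hat z\hat z^\dagger)_{aa'}=\sum_bz_{ab}\partial_{a'b}$ generate left translations, so they commute with $\Omega$. Lemma~\ref{lem:bias} therefore gives
\[
\sum_{W\ne I}\|\beta_W\Psi\|^2\le\frac1{N-t}\sum_{W\ne I}\langle\Phi,W^\dagger\hat z\hat z^\dagger W\Phi\rangle ,
\]
with the Haar inner product on the right.

Let $\Phi_s$ be the state just after the $s$th use of $U$. Write $\Phi=K_s\Phi_s$, where $K_s$ consists of the remaining $\ell=t+1-s$ steps. The operator $\sum_bz_{ab}\partial_{a'b}$ inserts $\ket{a'}\bra a$ after each copy of $U$ in turn. Hence
\[
\hat z\hat z^\dagger\Phi=\sum_s(\tr_{MP}K_s)\Phi_s,\qquad
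\sum_{\text{all }W}W^\dagger\hat z\hat z^\dagger W\Phi=q\sum_s(\tr_MK_s)\Phi_s .
\]
For $\ell=0$, the two contributions cancel in the sum over $W\neq I$.

For a passive observer, $K_s$ acts only on $M$, $P$ and the halves of the pairs not yet sent in. In $\Phi_s$ these registers are jointly maximally mixed, for every $U$. Let $\overline{\tr}$ be the normalized trace on them. The term with index $s$ is the Haar average of
\[
\overline{\tr}\,\big[K_s^\dagger(q\tr_MK_s-\tr_{MP}K_s)\big]
=\frac qd\,\overline{\tr}\,|\tr_MK_s|^2-\frac1N\,\overline{\tr}\,|\tr_{MP}K_s|^2\le\frac qd\tr\cT^\ell .
\]
The last step uses that, up to a permutation of the ports, $\tr_MK_s$ is the $q^\ell\times q^\ell$ matrix with entries $\tr U_w$.

Lemma~\ref{lem:traces} now gives $\sum_{W\ne I}\|\beta_W\Psi\|^2\le C(t+\log^3d)/d^2$. Summing over the steps in Lemma~\ref{lem:chain} proves the first claim.

\paragraph{The test.}
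Fix $U$ with $\|\cT^\circ\|\le1/2$. Let $m=\lceil10\log_2d\rceil$, $k=100d$ and $n=4k+1$. Divide $T=nm$ steps into $n$ blocks of length $m$, and define
\[
F\ket{j,i}=\sqrt{d/q^{m}}\sum_{|w|=m}(U_w)_{ij}\ket w .
\]
The purified Choi state is $F^{\otimes n}$ applied to a chain $\ket\Sigma$ of maximally entangled bonds of dimension $d$. Bond $u$ joins the outgoing leg of block $u$ to the incoming leg of block $u+1$. The two end bonds lead to the reference and to the final black hole.

The entries of $F^\dagger F$ are $d\bra i\cT^m(\ket j\bra{j'})\ket{i'}$. Hence $\|F^\dagger F-I\|\le d^2\,2^{-m}\le d^{-8}$. Replacing $F$ by the isometry in its polar decomposition therefore changes the state by $o(1)$. Permutations of the blocks commute with a tensor power of this isometry, so we may compute with $\ket\Sigma$.

Split the $4k$ inner bonds into four consecutive groups of size $k$. Choose one bond $a<b<c<e$ from each group. Let $R_{abce}$ be the permutation of blocks after which the chain visits them in the order
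\[
1,\dots,a,\quad c+1,\dots,e,\quad b+1,\dots,c,\quad a+1,\dots,b,\quad e+1,\dots,n .
\]
On $\ket\Sigma$, it exchanges the incoming legs of bonds $a$ and $c$, and also those of bonds $b$ and $e$.

Two chains that differ by a permutation $\pi$ of incoming legs have overlap $d^{-|\pi|}$, where $|\pi|$ is the least number of transpositions with product $\pi$. A product of two distinct transpositions has $|\pi|=2$. So $S=\sum R_{abce}$ satisfies
\[
\bra\Sigma S\ket\Sigma=\mu:=k^4/d^2,\qquad \|S\Sigma\|^2=\big(k^2+k^2(k^2-1)/d^2\big)^2 .
\]
It follows that $\|(S-\mu)\Sigma\|^2\le\mu^2\big((1+d^2/k^2)^2-1\big)\le(0.015\mu)^2$.

Let $\Pi$ be the spectral projector of $SS^\dagger$ onto $[0,\mu^2/100]$. It acts only on the Choi state and does not depend on $U$. We have
\[
\|\Pi\Sigma\|\le0.015+\|\Pi S\|/\mu\le0.115 .
\]
So the real process gives the outcome $\Pi$ with probability at most $0.014+o(1)$.

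In Hawking's process the blocks are maximally mixed. The $R_{abce}$ are distinct permutations, so $SS^\dagger$ has expectation at most $k^4+k^8q^{-2m}$. By Markov's inequality, the outcome $I-\Pi$ has probability at most $100\,d^4(k^{-4}+q^{-2m})\le10^{-6}+o(1)$. Together with Lemma~\ref{lem:gap}, this proves the second claim. \qed

\appendix
\section{The Gap of the Transfer Matrix}\label{app}

We use two published facts.
\begin{enumerate}
\item Let $g_j$ be independent $d\times d$ complex Gaussian matrices with entries of variance $1/d$, and let $x_j$ be $d\times d$ matrices. Then
\[
\E\Big\|\sum_jx_j\otimes g_j\Big\|\le C\max\Big(\Big\|\sum_jx_j^\dagger x_j\Big\|,\Big\|\sum_jx_jx_j^\dagger\Big\|\Big)^{1/2}.
\]
This follows from the exponential moment bound of Haagerup and Thorbj\o rnsen~\cite{HT}.
\item A function on $\mathrm U(N)$ that is $L$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $u$ with probability at most $e^{-cNu^2/L^2}$~\cite{MM}.
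\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\Gamma$ be an $N\times N$ complex Gaussian matrix with entries of variance $1/N$. In the polar decomposition $\Gamma=U|\Gamma|$, the factor $U$ is Haar random and independent of $|\Gamma|$. By Schur's lemma, $\E\,|\Gamma|Z|\Gamma|=\gamma Z$ for traceless $Z$, where
\[
\gamma=\frac{\E(\tr|\Gamma|)^2-1}{N^2-1}.
\]
Since $\E\tr|\Gamma|^2=N$ and $\E\tr|\Gamma|^4=2N$, H\"older's inequality gives $\E\tr|\Gamma|\ge N/\sqrt2$. So $\gamma\ge1/3$.

Define $\cT_\Gamma$ like $\cT$, with $\Gamma$ in place of $U$. On traceless matrices, $\E[\cT_\Gamma\mid U]=\gamma\cT$ and $\E\,\cT_\Gamma=0$. Let $\Gamma'$ be an independent copy of $\Gamma$. Jensen's inequality, followed by the rotation to $(\Gamma\pm\Gamma')/\sqrt2$, gives
\[
\E\|\cT^\circ\|\le3\,\E\|\cT_\Gamma-\cT_{\Gamma'}\|\le\frac6q\,\E\Big\|\sum_{o,i}\Gamma_{oi}\otimes\overline{\Gamma'_{oi}}\Big\| .
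\]
The blocks $\sqrt q\,\Gamma'_{oi}$ have the normalization of the first fact. Both $\|\sum\Gamma_{oi}^\dagger\Gamma_{oi}\|$ and $\|\sum\Gamma_{oi}\Gamma_{oi}^\dagger\|$ are at most $q\|\Gamma\|^2$. So the last expectation is at most $C\,\E\|\Gamma\|\le C$. Hence $\E\|\cT^\circ\|\le C/q\le1/4$ for $q\ge q_0$.

Finally, $\cT$ is a compression of conjugation by $U$. So $\|\cT^\circ\|$ is $2$-Lipschitz in $U$, and the second fact finishes the proof.
\end{proof}

\end{document}
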